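# Sharp Logarithmic Gain Thresholds for a Predefined-Time Zero-Gradient-Sum Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sliding-mode zero-gradient-sum algorithm of Zhang, Guo and Zhou is stated to minimize a sum of strongly convex, $\Psi$-smooth costs by a given deadline whenever its gain satisfies $c\ge\Psi/(4\lambda)$, where $\lambda$ bounds the algebraic connectivity from below. This paper shows that the condition is insufficient and determines what must replace it. Let $p$ be the exponent of the algorithm and $\eta$ the fraction of time assigned to its reaching phase. On graphs with at most $m$ edges, it suffices to multiply the stated gain by $1+(p/\mathrm e)\ln m$. Over weighted switching graphs with $N$ agents, with the dimension and all other parameters fixed, the least valid gain is asymptotic to $\max\{1,2(1-\eta)\}\,p\Psi\ln N/(4\mathrm e\lambda)$. For scalar states on a fixed, unit-weight random $d$-regular graph with $d\ge3$, the threshold is found for every odd, continuous, strictly increasing coupling with integrable reciprocal. At gains proportional to $\ln N$, the worst-case settling time there converges to the larger of the reaching time and the cutoff time of a random walk. No unit-weight graph of maximum degree $d$ is asymptotically faster.

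**Index Terms:** Distributed optimization, predefined-time convergence, zero-gradient-sum, lower bounds, random regular graphs.

## I. Introduction

Predefined-time distributed optimization asks a network to reach the exact minimizer of a sum of local costs by a chosen deadline, from every initial state. Zero-gradient-sum (ZGS) dynamics [2] suit this task because neighbors exchange only their primal states. An integral sliding manifold removes the special initialization that these dynamics would otherwise need [3]. Zhang, Guo and Zhou [1] combine this manifold with an exponential coupling. They state that the gain $\Psi/(4\lambda)$ meets the deadline on fixed and switching graphs, whatever the number of agents. They also present the constant $1/4$ as an improvement on an earlier $1/2$ [1, Remark 3], which raises the question of how small the gain can be.

Other analyses of autonomous fixed-time consensus [4], [5] require gains that grow with the network. The closest is that of Aldana-López *et al.* [5, Lemma 4 and Theorem 3]. It treats scalar consensus with the same exponential coupling and pays a factor $m$, the number of edges. For two-power couplings it pays a power of $m$. These conditions are sufficient only. Time-varying gains, as in the single-stage ZGS method of [6], are a different mechanism and are not considered here.

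Nonlinear diffusion on graphs has also been studied through isoperimetry. This gives extinction times for $p$-Laplacian flows [7] and, up to constants, fixed-tolerance consensus times on expanders [8]. For *linear* diffusion the exact mixing time is known on random regular graphs [9] and on Ramanujan graphs [10]. These results do not transfer directly. A nonlinear coupling acts as a state-dependent conductance, and even bounded changes of conductance can alter the order of a mixing time [11].

**TABLE I. Bounds on the sliding phase for the exponential coupling.** The unit $T_c$ is the duration stated in [1].

| Result | Setting | Upper bound | Sharpness |
|---|---|---|---|
| [5] | Scalar consensus, $m$ edges | $mT_c$ | Sufficient only |
| [1] | ZGS, any dimension, switching | $T_c$ | False in general |
| Theorem 1 | ZGS, any dimension, switching, at most $m$ edges | $(1+\frac p{\mathrm e}\ln m)T_c$ | Within $0.13\,T_c$ for $m=\binom N2$ |

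Table I compares the bounds. The contributions are the following.

1. We disprove the gain condition of [1] and replace it by a valid one. The factor $m$ of [5] becomes $1+(p/\mathrm e)\ln m$, and weighted switching graphs show that the coefficient $p/\mathrm e$ is optimal (Theorem 1).
2. For the complete algorithm over weighted switching graphs, we find the least valid gain to leading order as $N\to\infty$. In the worst case, only half of the sliding time can overlap the reaching phase (Theorem 2).
3. On fixed unit-weight graphs of bounded degree, no odd, continuous, increasing coupling avoids the logarithm (Theorem 3). For scalar states and couplings with integrable reciprocal, random regular graphs attain this lower bound with its constant. The coupling enters only through its least slope $\inf_{r>0}\varphi(r)/r$ (Theorem 4).

## II. Notations and Preliminaries

Write $z_+=\max\{z,0\}$ and let $\|\cdot\|$ be the Euclidean norm. The map $\mathrm{sig}^{\alpha}$ applies $r\mapsto|r|^\alpha\,\mathrm{sgn}(r)$ to each coordinate.

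Graphs are undirected, with $N\ge2$ nodes, weights $a_{ij}$ and Laplacian $\mathcal L$. The sum $\sum_{ij}$ counts each edge once. If $\lambda_2(\mathcal L)\ge\lambda$ and $\bar x$ is the mean of the $x_i$, then
$$\sum_{ij}a_{ij}\|x_i-x_j\|^2\ge\lambda\sum_i\|x_i-\bar x\|^2 .$$
With unit weights, it follows that at least $\lambda|W|/2$ edges leave any set $W$ of at most $N/2$ nodes.

For fixed $d\ge3$, a uniformly random $d$-regular graph has the following properties with probability tending to one.

- **(R1)** For any fixed $\lambda<d-2\sqrt{d-1}$, one has $\lambda_2(\mathcal L)\ge\lambda$ [12].
- **(R2)** For any fixed $\delta>0$ and a suitable $\epsilon=\epsilon(d,\delta)>0$, every set $W$ of at most $\epsilon N$ nodes spans at most $(1+\delta)|W|$ edges [13, Section 4.6].

For $0<p<1/2$ define
$$\Phi_p(z)=\exp(\|z\|^{2p})\,\mathrm{sig}^{1-2p}(z),\qquad g(u)=\exp(u^p)\,u^{1-p},$$
and let $\varphi_p$ be the scalar case of $\Phi_p$. Since $\|z\|_{2-2p}\ge\|z\|$, we have $z^T\Phi_p(z)\ge\|z\|\varphi_p(\|z\|)=g(\|z\|^2)$. The ratio $g(u)/u$ decreases on $(0,1]$ and attains its minimum $\mathrm e$ at $u=1$. Also $\int_0^\infty \mathrm du/g(u)=1/p$.

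**Lemma 1.** *If $u_1,\dots,u_m\ge0$ have sum $U$, then*
$$\sum_l g(u_l)\ge G_m(U):=\begin{cases}g(U),&U\le1,\\ \mathrm eU,&1\le U\le m,\\ m\,g(U/m),&U\ge m.\end{cases}\tag{1}$$
*The function $G_m$ is increasing, and $\int_0^\infty\mathrm dU/G_m(U)=1/p+(\ln m)/\mathrm e$.*

*Proof:* If $U\le1$, then $g(u_l)\ge u_l\,g(U)/U$, and we sum over $l$.

For $U\ge1$, let $\check g(u)$ equal $\mathrm eu$ on $[0,1]$ and $g(u)$ on $[1,\infty)$. With $v=u^p$ we have $g'(u)=\mathrm e^v(p+(1-p)/v)$. This equals $\mathrm e$ at $v=1$ and increases for $v\ge1$. Hence $\check g$ is a convex minorant of $g$, and Jensen's inequality gives $\sum_l g(u_l)\ge m\check g(U/m)=G_m(U)$.

In the integral, the two outer pieces together contribute $1/p$ and the middle piece contributes $(\ln m)/\mathrm e$. ∎

**Remark 1.** Lemma 1 replaces inequality (17) of [1]. That inequality applies Jensen's inequality to $g$ on the ground that $r\mapsto g(r^2)$ is convex. However, $g$ itself is strictly concave near zero.

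**Lemma 2.** *Consider, on a unit-weight graph, the inequality*
$$q\sum_{ij}(z_i-z_j)(z_i^{q-1}-z_j^{q-1})\ge\Lambda\sum_i z_i^q\tag{2}$$
*for all $z\ge0$ supported on at most $\epsilon N$ nodes. It holds with some $q\ge2$ and $\epsilon>0$, independent of $N$, in each of two cases:*

*(a) $\lambda_2(\mathcal L)\ge\lambda$ and $\Lambda<4\lambda$;*

*(b) with probability tending to one, when the graph is random $d$-regular and $\Lambda<(d-2)\ln(d-1)$.*

*Proof:* (a) By Cauchy–Schwarz one has the Stroock–Varopoulos inequality
$$q(u-v)(u^{q-1}-v^{q-1})\ge4(1-1/q)(u^{q/2}-v^{q/2})^2 .$$
The vector $y=z^{q/2}$ satisfies $\sum_i(y_i-\bar y)^2\ge(1-\epsilon)\sum_i y_i^2$ because of its small support. Thus (2) holds with the constant $4\lambda(1-1/q)(1-\epsilon)$.

(b) Put $b=d-1$ and $X_i=z_i^q$. The summand in (2) is $\Xi(X_i,X_j)$, where
$$\Xi(X,Y)=X+Y-X^{1/q}Y^{1-1/q}-X^{1-1/q}Y^{1/q}.$$
This function is symmetric, convex and homogeneous of degree one. Its tangent plane at $(b,1)$ gives $\Xi(X,Y)\ge AX+BY$, where $A>0>B$ and $bA+B=\Xi(b,1)$.

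Give each edge a unit charge. By (R2) and the fractional form of Hall's theorem, the edges inside the support of $z$ can split their charges between their endpoints so that no node receives more than $1+\delta$. Every other edge gives its charge to an endpoint outside the support. If the edge $ij$ gives $\omega$ to $i$ and $1-\omega$ to $j$, averaging the two orientations of the tangent bound yields
$$\Xi(X_i,X_j)\ge[A-(A-B)\omega]X_i+[A-(A-B)(1-\omega)]X_j .$$
Summing over the edges and using $d$-regularity,
$$\sum_{ij}\Xi(X_i,X_j)\ge[\Xi(b,1)-\delta(A-B)]\sum_iX_i .$$
Finally, $q\,\Xi(b,1)=q(b^{1/q}-1)(b^{1-1/q}-1)\to(b-1)\ln b$ as $q\to\infty$. Choose $q$ large and then $\delta$ small. ∎

## III. Problem Formulation

Agent $i$ holds a state $x_i\in\mathbb R^n$ and a cost $f_i$. The network seeks the minimizer $x^*$ of $\sum_if_i$.

**Assumption 1.** The graph is piecewise constant in time, with finitely many switches on bounded intervals, and $\lambda_2(\mathcal L(t))\ge\lambda>0$.

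**Assumption 2.** Each $f_i$ is $C^2$ and satisfies $\psi I\preceq\nabla^2f_i\preceq\Psi I$, where $\psi>0$.

Fix a deadline $T_m$ and $\eta\in(0,1)$, and put $T_r=\eta T_m$. Differentiating the sliding variable turns algorithm (3) of [1] into
$$\frac{\mathrm d}{\mathrm dt}\nabla f_i(x_i)=\dot s_i-k\sum_j\sqrt{a_{ij}}\,\Phi_p\big(\sqrt{a_{ij}}(x_i-x_j)\big),\tag{3a}$$
$$\dot s_i=-\frac{\Phi_p(s_i)}{2pT_r},\qquad s_i(0)=\nabla f_i(x_i(0)).\tag{3b}$$
The gain $c$ of [1] determines $k$ and two derived constants:
$$k=\frac{2c}{p(1-\eta)T_m},\qquad\beta=\frac{2\lambda k}{\Psi},\qquad T_c=\frac1{p\beta}=\frac{\Psi}{4c\lambda}(1-\eta)T_m .\tag{4}$$

Section IV-B also allows other couplings in (3a), with (3b) unchanged.

**Assumption 3.** Here $n=1$, and $\Phi_p$ in (3a) is replaced by an odd, continuous, strictly increasing $\varphi$ with $\int_0^\infty\mathrm dr/\varphi(r)<\infty$.

Put $\gamma=\inf_{r>0}\varphi(r)/r$. It is positive because $r/\varphi(r)\le\int_0^r\mathrm ds/\varphi(s)$. Assumption 3 covers $\varphi_p$, for which $\gamma=\mathrm e$, as well as the usual two-power couplings.

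**Definition 1.** The *settling time* $T$ of a solution is the least time from which $x_i=x^*$ for all $i$. The *worst-case settling time* is its supremum over all costs satisfying Assumption 2, all initial states, all solutions, and the graphs under consideration. The *critical gain* is the infimum of the gains for which this supremum is at most $T_m$.

**Remark 2.** The lower bounds below use costs $\frac\Psi2\|x-b_i\|^2$, with all $b_i$ and $x_i(0)$ on the first coordinate axis. Under (3), the other coordinates of $s_i$ stay zero. The sum of squares of each other coordinate of the states is then nonincreasing, so it also stays zero. Lower bounds for (3) with $n=1$ therefore hold for every $n$.

## IV. Main Results

We first extend the Lyapunov function of [2] to the reaching phase. Summing (3a) gives $\sum_i\nabla f_i(x_i)=\sum_is_i$. Define $x^\circ(t)$ by $\sum_i\nabla f_i(x^\circ)=\sum_is_i$, and let
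$$S=\frac{2\lambda}\Psi\sum_i\big[f_i(x^\circ)-f_i(x_i)-\nabla f_i(x_i)^T(x^\circ-x_i)\big],\qquad r_{ij}=\sqrt{a_{ij}}\,\|x_i-x_j\| .$$

**Lemma 3.** *Let Assumptions 1 and 2 hold. Consider either (3), with $\varphi=\varphi_p$, or its variant under Assumption 3. Then $s_i=0$ and $x^\circ=x^*$ for $t\ge T_r$.*

*For each $t_0>0$ there is a constant $\sigma$, independent of $N$, $k$ and the initial data, such that $\|\dot s_i\|\le\sigma$ and $\|\dot x^\circ\|\le\sigma/\psi$ for $t\ge t_0$. One may take $\sigma=0$ if $t_0\ge T_r$. With $C_0=2\sqrt{\lambda/(\psi\Psi)}$ and $t\ge t_1\ge t_0$,*
$$\frac{\lambda\psi}\Psi\sum_i\|x_i-x^\circ\|^2\le S\le\lambda\sum_i\|x_i-\bar x\|^2\le\sum_{ij}r_{ij}^2,\tag{5}$$
$$\dot S\le-\beta\sum_{ij}r_{ij}\varphi(r_{ij})+C_0\sigma\sqrt{NS},\tag{6}$$
$$\sqrt{S(t)}\le\sqrt{S(t_1)}\,\mathrm e^{-\beta\gamma(t-t_1)/2}+\frac{C_0\sigma}{\beta\gamma}\sqrt N.\tag{7}$$

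*Proof:* While $s_i\ne0$, (3b) gives $\frac{\mathrm d}{\mathrm dt}\exp(-\|s_i\|^{2p})\ge1/T_r$, with equality if $n=1$. Hence $\|s_i(t)\|^{2p}\le\ln(T_r/t)$ on $(0,T_r]$. This proves the claims on $s_i$. The bound on $\dot x^\circ$ follows by differentiating its defining equation.

The sum that defines $S$, viewed as a function of the point $x^\circ$, is convex and has zero gradient there. Replacing $x^\circ$ by $\bar x$ can only increase it, so Assumption 2 gives (5). For the same reason $\dot x^\circ$ drops out of the derivative, and
$$\dot S=\frac{2\lambda}\Psi\sum_i(x_i-x^\circ)^T\frac{\mathrm d}{\mathrm dt}\nabla f_i(x_i).$$
Insert (3a), pair the two ends of each edge, and apply Cauchy–Schwarz and (5) to the terms $\dot s_i$. This gives (6). Since $\sum r_{ij}\varphi(r_{ij})\ge\gamma S$, (6) yields a linear differential inequality for $\sqrt S$, which integrates to (7). ∎

Along any one solution $\dot s_i$ is bounded from time zero, so the same estimates show that solutions exist for all $t\ge0$.

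### A. Critical Gain Over Switching Topologies

The slow instances consist of two nearly rigid clusters joined by a varying number of edges. Let $N_1=\lfloor N/2\rfloor$, $N_2=\lceil N/2\rceil$ and $\nu=N_1N_2/N$.

**Lemma 4.** *Let $J(t)\in\{1,\dots,N_1N_2\}$ be piecewise constant with finitely many switches. Let $\varsigma$ be a scalar solution of the differential equation in (3b). Suppose that a solution of*
$$\dot Y=-\beta J\,g(Y/J)+\frac2\Psi\sqrt{\lambda\nu Y}\,\dot\varsigma\tag{8}$$
*is positive on $[0,t_1]$. Then some instance of (3) satisfying Assumptions 1 and 2 has $T>t_1$. Its graphs have at most $\max J+N-2$ edges, and each $s_i$ equals $\varsigma$ or $0$.*

*Proof:* Split the agents into clusters of sizes $N_1$ and $N_2$. Span each cluster by a fixed tree whose edges have weight $K$. At time $t$, join the clusters by $J(t)$ edges of weight $a=\lambda'\nu/J(t)$, where $\lambda'>\lambda$.

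The mean-zero vector that is constant on each cluster has Rayleigh quotient $\lambda'$. A unit eigenvector for $\lambda_2$ therefore varies by $O(K^{-1/2})$ within each cluster. Hence $\lambda_2\to\lambda'$ as $K\to\infty$, and Assumption 1 holds for large $K$.

Start the first cluster at $x_i=\sqrt{Y(0)/(\lambda\nu)}$ with $s_i=\varsigma(0)$, and the second at $x_i=s_i=0$. The quadratic costs of Remark 2 with $b_i=x_i(0)-s_i(0)/\Psi$ produce these data. The quantity $\max_i|x_i|$ grows at rate at most $|\dot\varsigma|/\Psi$. The couplings between the clusters are thus bounded on $[0,t_1]$, uniformly in $K$.

Let $\xi$ collect the deviations from the cluster means. Since $r\varphi_p(r)\ge\mathrm er^2$,
$$\frac{\mathrm d}{\mathrm dt}\|\xi\|^2\le-C_1K\|\xi\|^2+C_2\|\xi\|,$$
with positive constants independent of $K$. As $\xi(0)=0$, we get $\|\xi\|=O(1/K)$.

The tree couplings cancel in each cluster mean. The difference $w$ of the two means therefore satisfies
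$$\Psi\dot w=\dot\varsigma-\frac{kJ}\nu\sqrt a\,\varphi_p(\sqrt a\,w)+o(1),$$
uniformly on $[0,t_1]$ as $K\to\infty$. Without the error term and with $\lambda'=\lambda$, this is (8) for $Y=\lambda\nu w^2$. The equation is locally Lipschitz on $w>0$. By Gronwall's inequality, $w(t_1)>0$ when $\lambda'$ is close to $\lambda$ and $K$ is large. ∎

**Theorem 1.** *Consider (3) in any dimension under Assumptions 1 and 2.*

*(i) If every graph has at most $m$ edges, then $T\le T_r+(1+\frac p{\mathrm e}\ln m)T_c$. In particular, $T\le T_m$ whenever*
$$c\ge\frac\Psi{4\lambda}\Big(1+\frac p{\mathrm e}\ln m\Big).\tag{9}$$

*(ii) For every integer $1\le M\le\lfloor N^2/4\rfloor$, there is a switching instance with at most $M+N-2$ edges and all $s_i\equiv0$ for which*
$$T\ge\Big(1+\frac p{\mathrm e}\ln M-\frac{p^3}{80}\Big)T_c .$$

*Proof:* **Step 1 (upper bound).** For $t\ge T_r$, (5), (6) and Lemma 1 give $\dot S\le-\beta G_m(S)$. So $S$ vanishes within a further time $\beta^{-1}(1/p+(\ln m)/\mathrm e)$, which proves (i).

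**Step 2 (lower bound).** Take $\varsigma=0$ in (8). Let $J$ be the integer in $[1,M]$ nearest to $Y$ on the logarithmic scale. Since $Y$ decreases, this rule produces a schedule $J(t)$ with finitely many switches, fixed in advance.

With $Y=J\mathrm e^\ell$, the time element is $\beta^{-1}H(p\ell)\,|\mathrm d\ell|$, where $H(z)=\exp(z-\mathrm e^z)$. The ranges $Y\ge M$ and $Y\le1$ together take time $\beta^{-1}\int_{\mathbb R}H(p\ell)\,\mathrm d\ell=T_c$.

We have $H(0)=1/\mathrm e$ and $H'(0)=0$. With $v=\mathrm e^z$,
$$H''=v\mathrm e^{-v}(v^2-3v+1)\ge-\frac5{4\mathrm e}>-\frac12 .$$
Hence $H(z)\ge1/\mathrm e-z^2/4$. Put $\ell_j=\ln(1+1/j)$. For $j<M$, crossing $[j,j+1]$ takes time
$$\frac1\beta\int_{-\ell_j/2}^{\ell_j/2}H(p\ell)\,\mathrm d\ell\ge\frac1\beta\Big(\frac{\ell_j}{\mathrm e}-\frac{p^2\ell_j^3}{48}\Big).\tag{10}$$
Now $\sum_{j<M}\ell_j=\ln M$ and $\sum_j\ell_j^3\le(\ln2)^3+\sum_{j\ge2}j^{-3}<0.54<48/80$. For large $Y(0)$, the solution is therefore still positive at the time stated in (ii). Lemma 4 completes the proof. ∎

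**Remark 3.** Take $m=\binom N2$ and $M=\lfloor N^2/4\rfloor\ge m/2$. The two bounds then determine the worst-case duration of the sliding phase to within $0.13\,T_c$, for every $N$ and $p$.

Condition (9) still reserves separate time for the two phases, although they run together. The next theorem determines how much can be saved by their overlap.

**Theorem 2.** *Fix $n,p,\eta,T_m,\psi,\Psi,\lambda$ and $\kappa>0$. Let $k=\kappa\ln N$ and $L=\Psi/(2\mathrm e\lambda\kappa)$. As $N\to\infty$, the worst-case settling time of (3) over all graphs satisfying Assumption 1 converges to*
$$L+\max\{L,T_r\}.$$
*The critical gain for this class is*
$$c^*=(1+o(1))\,\max\{1,\,2(1-\eta)\}\,\frac{p\,\Psi}{4\mathrm e\lambda}\,\ln N .\tag{11}$$

*Proof:* Note that $L=\ln N/(\mathrm e\beta)$ and that $\beta\to\infty$.

**Step 1 (upper bound).** Fix $t_0>0$ and use Lemma 1 with $m=N^2$. For large $N$, the last term of (6) is at most $\beta G_m(S)/2$ whenever $t\ge t_0$ and $S\ge N^2$. Hence $S(t_1)\le N^2$ at some $t_1\in[t_0,t_0+2T_c]$.

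By (7), $S(t)\le2N$ for all $t\ge t_1+L$. From the time $\max\{t_1+L,T_r\}$ we have $\dot S\le-\beta G_m(S)$. So $S$ vanishes within a further time $T_c+\ln(2N)/(\mathrm e\beta)=L+o(1)$. Since $t_0$ is arbitrary, the upper bound follows.

**Step 2 (lower bound).** Theorem 1(ii) with $M=\lfloor N^2/4\rfloor$ gives $2L-o(1)$. It remains to obtain $T_r+L-o(1)$.

Fix $t_0<T_r$. By the equality case in the proof of Lemma 3, we can choose $\varsigma(0)<0$, independent of $N$, so that $\varsigma(t_0)<0$. Then $\dot\varsigma$ is bounded below by a positive constant on $[0,t_0]$. Take $J=N$ on this interval. For large $N$ we have $\nu\ge N/5$. At $Y=N\theta$ with $\theta\le1$, (8) then gives
$$\dot Y\ge N\big(C\sqrt\theta-\mathrm e\beta\,\theta^{1-p}\big),$$
where $C>0$ is independent of $N$.

Choose $\theta$ by $\theta^{1/2-p}=C/(2\mathrm e\beta)$. The right side is then positive, and $N\theta=N^{1-o(1)}$. Starting from $Y(0)=N\theta$, we obtain $Y(t_0)\ge N\theta$.

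After $t_0$, use the schedule of Theorem 1 for the unforced solution that starts from $N\theta$. Since $\dot\varsigma\ge0$, $Y$ dominates that solution. By (10), it stays positive for a time $L-o(1)$. Apply Lemma 4 and let $t_0\uparrow T_r$.

**Step 3 (threshold).** The estimates of Step 1 remain valid for all $k\ge\kappa\ln N$. Those of Step 2 remain valid for all $k\le\kappa\ln N$, because lowering $\beta$ under a fixed schedule raises $Y$. The limit is strictly increasing in $L$ and equals $T_m$ at $L=\min\{1/2,1-\eta\}T_m$. Converting $k$ to $c$ by (4) gives (11). ∎

### B. Critical Gain on Fixed Graphs of Bounded Degree

The construction above uses switching and very unequal weights, both of which are allowed in [1, Remark 4]. The logarithm needs neither. In this subsection the graph is fixed and connected, has unit weights, and has maximum degree at most $d$, where $d\ge3$ is fixed. Define
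$$t_*=\frac{\Psi\,\log_{d-1}N}{k\gamma\,(d-2)} .\tag{12}$$
The linear flow $\Psi\dot x=-k\gamma\mathcal Lx$ describes a random walk that crosses each incident edge at rate $k\gamma/\Psi$. On a random $d$-regular graph, $t_*$ is the cutoff time of this walk [9].

**Theorem 3.** *Under Assumption 3, every such graph admits quadratic costs of curvature $\Psi$ and initial states, with all $s_i\equiv0$, for which $T\ge(1-o(1))\,t_*$. The error term depends only on $N$, $d$ and $\varphi$. For (3) itself, in any dimension,*
$$T\ge\frac{\Psi}{k\,\mathrm e\,(d-2)}\Big(\log_{d-1}N-\frac6{1-2p}\Big).\tag{13}$$

*Proof:* **Step 1 (a slowly descending profile).** Put $b=d-1$ and $R=\lfloor\log_bN\rfloor$. Fix $r>0$. For $l\ge1$ define $r_l\in(0,r)$ by
$$\varphi(r_l)=(1-\epsilon_l)\varphi(r),\qquad\epsilon_l=\tfrac2d\,b^{1-l}.$$
Let $U_l=r_1+\dots+r_l$ and $U_0=0$. Let $\rho_i$ be the distance from $i$ to a fixed node $o$, and set
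$$z_i(t)=U_R-U_{\rho_i}-vt,\qquad v=k(d-2)\varphi(r)/\Psi .$$

At the node $o$, the sum $\sum_{j\sim i}\varphi(z_i-z_j)$ is at most $d\varphi(r_1)=(d-2)\varphi(r)$. A node at distance $l\ge1$ has a neighbor at distance $l-1$. There the sum is at most $b\varphi(r_{l+1})-\varphi(r_l)=(d-2)\varphi(r)$. Thus
$$\Psi\dot z_i\le-k\sum_{j\sim i}\varphi(z_i-z_j).$$

**Step 2 (comparison).** Take $x_i(0)=(z_i(0))_+$ and $f_i(x)=\frac\Psi2(x-x_i(0))^2$. With $w_i=(z_i-x_i)_+$, monotonicity of $\varphi$ gives
$$\frac\Psi2\frac{\mathrm d}{\mathrm dt}\sum_iw_i^2\le-k\sum_{ij}\big[\varphi(z_i-z_j)-\varphi(x_i-x_j)\big](w_i-w_j)\le0 .$$
Hence $x_o(t)\ge U_R-vt$.

A ball of radius $l$ contains at most $3b^l$ nodes. The minimizer is the mean of the initial states, so
$$x^*\le\frac rN\sum_i(R-\rho_i)_+\le\frac rN\sum_{l=0}^{R-1}3b^l\le3r .$$
Therefore $T\ge(U_R-3r)/v$.

**Step 3 (constants).** Since $r_l\to r$, we have $U_R=(1-o(1))rR$. Choosing $r$ with $\varphi(r)/r$ arbitrarily close to $\gamma$ proves the first claim.

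For $\varphi_p$ take $r=1$. Then $1-\epsilon_l\le r_l^{1-2p}$, so Bernoulli's inequality gives $r_l\ge1-\epsilon_l/(1-2p)$. As $\sum_l\epsilon_l\le4/3$, we obtain $U_R-3\ge\log_bN-6/(1-2p)$. ∎

**Remark 4.** By (R1), there are arbitrarily large cubic graphs with $\lambda_2\ge0.17$. On them, (13) gives $T/T_m\to\infty$ at $c=\Psi/(4\lambda_2)$, for every $p$ and $\eta$. So Theorem 1 of [1] fails, and no constant multiple of its gain repairs it.

The same instances contradict its time-varying Theorem 2. Static costs satisfy the hypotheses of that theorem with an arbitrarily small signum gain $\mu$. The signum terms only require replacing $v$ by $v+d\mu/\Psi$ in the proof above.

**Remark 5.** Taking all $r_l=r$ and $v=kd\varphi(r)/\Psi$ gives $T\ge\Psi r(\log_{d-1}N-4)/(kd\varphi(r))$ for every $r>0$. This needs no integrability condition and also applies when $\varphi$ is redesigned for each $N$.

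We now turn to the matching upper bound for scalar states. Let $\mathrm{osc}(t)=\max_ix_i-\min_ix_i$, and take $\sigma$ from Lemma 3. By (3a), the largest state rises and the smallest state falls at rate at most $\sigma/\psi$.

We use truncated energies in the manner of De Giorgi and Moser, with a moving level that absorbs the reaching term. Let $F$ be continuous, piecewise $C^1$, nondecreasing, and zero on $(-\infty,0]$. For a level $h(t)$ with $\dot h=\sigma/\psi$, put
$$F_i=F(x_i-h),\qquad Z=\sum_i\int_{-\infty}^{x_i}F(\xi-h)f_i''(\xi)\,\mathrm d\xi .$$
The motion of $h$ contributes at most $-\psi\dot h\sum_iF_i=-\sigma\sum_iF_i$ to $\dot Z$. The terms $\dot s_i$ contribute at most $\sigma\sum_iF_i$. Hence
$$\dot Z\le-k\sum_{ij}\varphi(|x_i-x_j|)\,|F_i-F_j| .\tag{14}$$
The mirror statement holds below a descending level.

**Lemma 5.** *Let Assumptions 1–3 hold, and let $k\ge\kappa\ln N$ for a fixed $\kappa>0$. For every $\tau>0$ there are $K,\mu>0$ such that, for all large $N$, every solution satisfies:*

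*(a) $\mathrm{osc}(t_1)\le K\ln N$ at some $t_1\in[\tau,2\tau]$;*

*(b) if $t\ge T_r$ and $\mathrm{osc}(t)\le\mu\ln N$, then $T\le t+\tau$.*

*Proof:* For (a) use the constant $\sigma$ for $t_0=\tau$, and for (b) use $\sigma=0$.

**Step 1 (one contraction).** Suppose that $\mathrm{osc}(t)\le D$. Put $\alpha=\lambda/(64d)$ and $r=\alpha D/\ln N$. We claim that
$$\mathrm{osc}(t+\Delta)\le\frac34D+\frac{2\sigma\Delta}\psi,\qquad\Delta=\frac{4\Psi D}{k\lambda\varphi(r)} .\tag{15}$$

Start an ascending and a descending level at the midpoint of the range of the states. At each instant, one of the two levels has at most $N/2$ states strictly beyond it. By symmetry, assume that the ascending level does so during at least half of $[t,t+\Delta]$.

Take $F(z)=(\mathrm e^{\theta z}-1)_+$ with $\theta=8\ln N/D$. At those instants, edge expansion applied to the level sets of $(F_i)$ gives $\sum_{ij}|F_i-F_j|\ge\frac\lambda2\sum_iF_i$. The edges with $|x_i-x_j|<r$ account for at most
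$$d\theta r\sum_i(F_i+1)=\frac\lambda8\sum_i(F_i+1).$$
Also $Z\le(\Psi/\theta)\sum_iF_i$. So if $Z\ge\Psi N/\theta$, then $\sum_iF_i\ge N$, and (14) yields
$$\dot Z\le-\frac{k\lambda\varphi(r)}4\sum_iF_i\le-\frac{k\lambda\theta\varphi(r)}{4\Psi}Z=-\frac{\theta D}{\Delta}Z .$$

Initially $Z\le(\Psi N/\theta)\,\mathrm e^{\theta D/2}$, and $Z$ never increases. Hence $Z(t+\Delta)\le\Psi N/\theta$. Each $z=(x_i-h)_+$ then satisfies $\mathrm e^{\theta z}-1-\theta z\le\Psi N/\psi$. For large $N$ this forces $\theta z\le2\ln N$, that is, $z\le D/4$. The level has risen, and the smallest state has fallen, by at most $\sigma\Delta/\psi$ each. This proves (15).

**Step 2 (iteration).** Write $D=u\ln N$. Then
$$\Delta\le\frac{4\Psi u}{\kappa\lambda\varphi(\alpha u)}\le\frac{20\Psi}{\kappa\lambda}\int_{4u/5}^u\frac{\mathrm ds}{\varphi(\alpha s)} .$$
In particular $\Delta$ is bounded. So (15) replaces $D$ by $4D/5$ whenever $u\ge1$ and $N$ is large, and for every $u>0$ when $\sigma=0$.

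The total times needed in (a) and (b) are thus bounded by fixed multiples of $\int_{4K/5}^\infty\mathrm ds/\varphi(\alpha s)$ and $\int_0^\mu\mathrm ds/\varphi(\alpha s)$. Both are at most $\tau$ for large $K\ge1$ and small $\mu$. Finally, consensus at a time $t\ge T_r$ gives $S=0$ by (5), so all states equal $x^*$ from then on. ∎

**Theorem 4.** *Let Assumptions 2 and 3 hold and let $k=\kappa\ln N$, with $\varphi$ and all parameters other than $N$ fixed. Let $\mathcal T_N$ be the worst-case settling time on a fixed unit-weight graph $\mathcal G_N$.*

*(i) If $\mathcal G_N$ is uniformly random $d$-regular, then*
$$\mathcal T_N\to\max\{T_r,\,t_*\}=\max\Big\{T_r,\ \frac\Psi{\kappa\gamma(d-2)\ln(d-1)}\Big\}\quad\text{in probability}.$$

*(ii) If $\mathcal G_N$ has maximum degree at most $d$ and $\lambda_2\ge\lambda$, then*
$$\limsup_{N\to\infty}\mathcal T_N\le\max\Big\{T_r,\ \frac{\Psi}{4\kappa\gamma\lambda}\Big\}.$$

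*Proof:* The lower bound $t_*$ in (i) is Theorem 3. Identical agents started at a common distant point give the lower bound $T_r$. By (R1) and Lemma 2, it remains to show that $\lambda_2\ge\lambda$ and (2) imply
$$\limsup_{N\to\infty}\mathcal T_N\le\max\{T_r,\ \Psi/(\kappa\gamma\Lambda)\}.$$
Fix $\tau>0$, and take $\sigma$ for $t_0=\tau$.

**Step 1 (most agents gather).** Lemma 5(a) and (5) give $S(t_1)=O(N\ln^2N)$ at some $t_1\in[\tau,2\tau]$. They also give $\mathrm{osc}(3\tau)=O(\ln N)$, since the oscillation grows at a bounded rate. As $\beta$ is proportional to $\ln N$, (7) yields $S(t)=o(N)$ uniformly for $t\ge3\tau$. By (5), at most $\epsilon N$ agents then have $|x_i-x^\circ|\ge1$.

**Step 2 (the others follow).** For $t\ge3\tau$ let
$$h(t)=x^\circ(3\tau)+1+\sigma(t-3\tau)/\psi\ \ge\ x^\circ(t)+1 .$$
By Step 1, the vector $z_i=(x_i-h)_+$ is supported on at most $\epsilon N$ nodes. Take $F(z)=z_+^{q-1}$, so that $\psi\sum_iz_i^q\le qZ\le\Psi\sum_iz_i^q$. Since $\varphi(|x_i-x_j|)\ge\gamma|z_i-z_j|$, (14) and (2) give
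$$\dot Z\le-\frac{k\gamma\Lambda}q\sum_iz_i^q\le-\frac{k\gamma\Lambda}\Psi Z .$$
The point $x^\circ$ lies between the extreme states because each $f_i'$ is increasing. So $z_i(3\tau)=O(\ln N)$, and
$$\max_iz_i(t)^q\le O(\ln^qN)\,N^{1-\kappa\gamma\Lambda(t-3\tau)/\Psi}.$$
The right side tends to zero at $t_2=\max\{T_r,\ 4\tau+\Psi/(\kappa\gamma\Lambda)\}$. Together with the mirror estimate, this gives $\mathrm{osc}(t_2)\le4+2\sigma t_2/\psi$ for large $N$.

**Step 3 (exact convergence).** The last bound does not depend on $N$, so Lemma 5(b) gives $T\le t_2+\tau$. All estimates are uniform in the costs and initial states. Letting $\tau\downarrow0$ completes the proof. ∎

**Remark 6 (Communication and convergence).** The upper estimates hold for all $k\ge\kappa\ln N$, and Theorem 3 holds for all $k$. The critical gain of (3) for scalar states on a random $d$-regular graph is therefore, in probability,
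$$c^*=(1+o(1))\,\frac{p(1-\eta)\Psi}{2\mathrm e\,(d-2)}\,\log_{d-1}N .\tag{16}$$
By Theorem 3, no unit-weight network with at most $d$ neighbors per agent has an asymptotically smaller critical gain. Here the two phases overlap completely, in contrast with Theorem 2.

**Remark 7.** The constant in Theorem 4(ii) is within one percent of the best possible. On random cubic graphs, the ratio of the constants in (ii) and (i) approaches $\ln2/(4(3-2\sqrt2))<1.01$.

## V. Analytical Examples

Two examples show that the gain condition of [1] already fails on small networks.

### A. A Path of Four Agents

Take the unit-weight path with four nodes, for which $\lambda=\lambda_2=2-\sqrt2$. Use scalar costs $\frac\Psi2(x-x_i(0))^2$ and measure time in units of $\Psi/k$. Start from decreasing states with all three gaps equal to $R$. Monotonicity of $\varphi_p$ makes the solution unique, so it stays symmetric. The outer gaps $u$ and the middle gap $w$ satisfy
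$$\dot u=-2\varphi_p(u)+\varphi_p(w),\qquad\dot w=2\varphi_p(u)-2\varphi_p(w).$$

The ratio $\chi=\varphi_p(w)/\varphi_p(u)$ increases at $\chi=1$ and decreases at $\chi=2$, so it stays in $[1,2]$. Both gaps are therefore nonincreasing and vanish together at time $T$. With $\Theta(r)=\int_0^r\mathrm ds/\varphi_p(s)$, we have $\frac{\mathrm d}{\mathrm dt}[\Theta(u)+\Theta(w)]=\chi+2/\chi-4$. Integration gives
$$T=\frac{\Theta(R)}{\lambda}+\frac I{2\lambda},\qquad I=\int_0^T\frac{(\chi-\sqrt2)^2}\chi\,\mathrm dt .$$
As $R\to\infty$, the first term tends to $T_c$.

To bound $I$ below, fix $u_1$ with $\varphi_p(1.2u_1)\ge2\varphi_p(u_1)$, and let $R>u_1$. When $u=u_1$ we have $w\le1.2u_1$, so $\sqrt2u-w\ge0.2u_1$. Moreover,
$$\frac{\mathrm d}{\mathrm dt}(\sqrt2u-w)=(2+\sqrt2)\,\varphi_p(u)\,(\chi-\sqrt2).$$
Integrating from that moment to $T$ and applying Cauchy–Schwarz gives $0.2u_1\le4\varphi_p(u_1)\sqrt{2TI}$. Since $T$ is bounded by Theorem 1, $I$ stays bounded away from zero.

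Hence $\sup_RT\ge(1+\epsilon_p)T_c$ for some $\epsilon_p>0$ that depends only on $p$. At $c=\Psi/(4\lambda_2)$ we have $T_c=(1-\eta)T_m$, so four agents miss the deadline for all sufficiently small $\eta$.

### B. Switching Networks of Moderate Size

Take $p=0.3$ and $\eta=0.4$, as in the first simulation of [1], with the threshold gain $c=\Psi/(4\lambda)$. For $N=42$ and $M=441$, Theorem 1(ii) gives $T\ge0.6\cdot1.671\,T_m>T_m$.

The correction is inexpensive. For $N=1000$, condition (9) multiplies the gain by less than $2.45$ and covers every admissible switching network. Theorem 1(ii) shows that a factor of at least $2.37$ is needed to keep the sliding phase within $(1-\eta)T_m$.

## VI. Conclusion

The predefined-time ZGS algorithm of [1] needs a gain that grows logarithmically with the number of agents, even when the algebraic connectivity stays bounded away from zero. Condition (9) restores its guarantee for time-invariant costs in every dimension. The least valid gain is given by (11) over weighted switching graphs, and by (16) for scalar states on random regular graphs.

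For vector states on fixed bounded-degree expanders, Theorems 1 and 3 show that the critical gain has order $\ln N$. Its leading constant in that case remains open, as does the leading constant over all fixed weighted graphs.
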